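# Sharp Momentum Thresholds and Limits of Acceleration for Iteratively Reweighted Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extrapolated iteratively reweighted nuclear norm methods for Schatten-$p$ regularized problems. For vectors and convex losses, the reweighted $\ell_1$ method tolerates any Nesterov momentum bounded away from one. The matrix method of Wang, Wang and Yang carries a second proximal term, which halves both its momentum and its step. We ask whether this loss can be avoided.

Without the second term, we determine exactly which periodic momentum schedules are globally convergent for every step below $1/L_f$. For least-squares losses, they are the schedules whose Jacobi matrix has norm at most one. Thus constant momentum cannot exceed $1/2$, FISTA must be restarted at least every seven iterations, and the optimal speed-up factor is two. For general convex losses, only the zero schedule qualifies. The other schedules fail from an open set of starting points: the rank is fixed from the first iteration, yet no cluster point is critical.

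We then allow any step size and any weight on the second proximal term. With constant coefficients, global convergence on least-squares problems limits the speed-up factor to $17$. Hence none of these convergent schemes attains the accelerated dependence on the condition number.

## 1 Introduction

Our subject is the Schatten-$p$ regularized problem
$$\min_{X\in\mathbb R^{m\times n}}\ F(X):=f(X)+\lambda\sum_{i=1}^m\sigma_i(X)^p, \tag{$\mathcal P$}$$
where $m\le n$, $0<p<1$, $\lambda>0$, and $\nabla f$ has Lipschitz constant $L_f$. Iteratively reweighted nuclear norm (IRNN) methods replace the penalty at $X^k$ by $\sum_iw_i^k\sigma_i(X)$. The weights are $w_i^k=p(\sigma_i(X^k)+\epsilon_i^k)^{p-1}$, with perturbations $\epsilon_i^k>0$.

Wang, Wang and Yang [1] introduced an extrapolated version, EIRNRI, which identifies the rank in finitely many iterations. With $\beta>L_f$, $0\le\alpha_k\le\bar\alpha<1$ and $Y^k=X^k+\alpha_k(X^k-X^{k-1})$, it takes $X^{k+1}$ to minimize
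$$\langle\nabla f(Y^k),X\rangle+\frac\beta2\|X-Y^k\|^2+\frac\beta2\|X-X^k\|^2+\lambda\sum_iw_i^k\sigma_i(X). \tag{1}$$

The term $\frac\beta2\|X-X^k\|^2$ is absent from the corresponding vector method [6], and it is expensive. It reduces the step to $1/(2\beta)$ and the momentum to $\alpha_k/2$. On a constant slope, with $\alpha_k\equiv\alpha$, the iterates advance by $1/(\beta(2-\alpha))$ times the slope. Plain IRNN with step $1/\beta$ does better. The vector method achieves $1/(\beta(1-\alpha))$, which can be arbitrarily large.

This suggests our question. *Is the second proximal term only a device of the proof, or is IRNN unable to carry the momentum that acceleration requires?*

We show that the obstruction is real, and that it comes from the large weights that produce rank identification. In the vector method, a large weight keeps a particular coordinate at zero. In IRNN, it belongs to a position in the sorted list of singular values. It fixes how many directions survive but not which ones, and momentum can keep exchanging them forever.

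### 1.1 Related Work

**Reweighted methods.** IRNN methods were developed in [2, 3, 4], and extrapolated versions in [1, 5]. These papers give sufficient conditions for convergence. For vectors and convex losses, Yu and Pong [7] and Wang, Zeng and Wang [6] allow every schedule with $\sup_k\alpha_k<1$. Their proofs use convexity of the subproblem, which (1) lacks.

**Momentum with a nonconvex subproblem.** Sufficient conditions for inertial proximal methods appear in [8, 9, 10]. The momentum they allow tends to zero as the step approaches $1/L_f$. The number $1/2$ occurs in [9, 10] as the limit of the admissible heavy-ball momentum for small steps. Li and Lin [11] avoid such restrictions by monitoring the objective, and Iutzeler and Malick [12] extrapolate at every other iteration. We know of no published necessary condition for IRNN. A counterexample built on a specially designed penalty would not supply one, because the penalty in $(\mathcal P)$ is fixed.

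**Cycles.** The idea of excluding acceleration through periodic orbits comes from work on the smooth heavy-ball method [13, 14], and orbits on regular polygons are used in [14]. Those examples need nonquadratic losses. We combine this idea with a comparison between IRNN and singular value projection [16]. Our convergence proof uses the classical decomposition of a nonnegative Jacobi form into squares, familiar from the theory of chain sequences [17].

### 1.2 Contribution

- For (1) without its second proximal term, we give a necessary and sufficient condition on a periodic schedule for global convergence with every $\beta>L_f$. We do so for least-squares losses and for convex losses (Theorem 4.4).
- Failure is robust to changes in the data and the starting point. The threshold $1/2$ is already sharp for matrix completion (Example 4.6).
- For arbitrary constant step and extrapolation coefficients, global convergence on least-squares losses limits the speed-up factor to $17$ (Theorem 5.4).
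- These convergent schemes need $\Omega(\kappa)$ iterations at condition number $\kappa$, even when tuned to $\kappa$ (Corollary 5.5).

### 1.3 Notation and Preliminaries

The norm $\|\cdot\|$ is Frobenius or Euclidean, and $e_j$ is the $j$th unit vector. We write $\operatorname{diag}X$ for the diagonal of $X$, and $\operatorname{Diag}x$ for the diagonal matrix with entries $x$. The rank-$r$ truncated SVD is $\mathcal H_r(Z)$. It is unique and continuous where $\sigma_r(Z)>\sigma_{r+1}(Z)$.

For a thin SVD $X=U\Sigma V^\top$, put $\mathcal P_XG=G-(I-UU^\top)G(I-VV^\top)$. The subdifferential formula in [1, Proposition 1.5] turns $0\in\partial F(X)$ into the following condition.

**Definition 1.1 (Critical point).** A matrix $X$ is critical if $\mathcal P_X\nabla f(X)+\lambda pU\Sigma^{p-1}V^\top=0$.

**Lemma 1.2 ([3]; see [1, Theorem 2.3]).** *Let $0<\omega_1\le\dots\le\omega_m$, and let $Z=U\operatorname{Diag}(\sigma(Z))V^\top$ be an SVD. Then $\mathcal S_\omega(Z):=U\operatorname{Diag}([\sigma(Z)-\omega]_+)V^\top$ minimizes $\frac12\|X-Z\|^2+\sum_i\omega_i\sigma_i(X)$.*

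## 2 Extrapolated Iteratively Reweighted Nuclear Norm Schemes

Throughout, $p$ is fixed and the following assumptions hold.

**Assumption 2.1.** The loss $f$ is convex, $C^2$ and bounded below, and $L_f>0$ is the least Lipschitz constant of $\nabla f$. We call $f$ a *least-squares loss* if it is also quadratic.

**Assumption 2.2.** For each matrix size, $\epsilon^0$ is prescribed independently of the data. For some $\mu\in(0,1)$, the updates satisfy:

- (E1) $0<\epsilon_i^{k+1}\le\epsilon_i^k$;
- (E2) $\sigma_i(X^k)+\epsilon_i^k$ is nonincreasing in $i$;
- (E3) $\epsilon_i^{k+1}\le\mu\epsilon_i^k$ whenever $\sigma_i(X^{k+1})>0$.

The adaptive rule of [1, Algorithm 2] has these properties. Our counterexamples do not use (E3), so they also cover fixed perturbations.

A *scheme* consists of a number $\ell>0$ and periodic sequences $a_k\in[0,1)$ and $b_k\ge0$.

**Algorithm 1.** Set $s=\ell/L_f$ and $X^{-1}=X^0$. For $k\ge0$, put $D^k=X^k-X^{k-1}$ and compute
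$$Y^k=X^k+b_kD^k,\qquad Z^k=X^k+a_kD^k-s\nabla f(Y^k). \tag{2}$$
Then set $X^{k+1}=\mathcal S_{s\lambda w^k}(Z^k)$ and update $\epsilon^k$.

A *run* is any resulting sequence, with any choice of SVDs. EIRNRI is the case $a_k=\alpha_k/2$, $b_k=\alpha_k$, $\ell=L_f/(2\beta)$. Deleting its second proximal term gives the *Nesterov scheme* $a_k=b_k=\alpha_k$, $\ell=L_f/\beta$.

**Definition 2.3 (Safe scheme).** A scheme is *safe* for a class of losses if every run is bounded and has only critical cluster points. This must hold for all sizes, all losses in the class, all $\lambda>0$ and all $X^0$.

**Definition 2.4 (Gain).** The *gain* $\Gamma$ of a scheme is the mean of the periodic solution of $u_{k+1}=\ell+a_ku_k$. For constant coefficients, $\Gamma=\ell/(1-a)$.

The gain is the steady speed on a constant slope, relative to plain IRNN with step $1/L_f$. EIRNRI has $\Gamma<1$.

For a $K$-periodic schedule $\alpha$, define the symmetric Jacobi operator
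$$(Jd)_k=\alpha_{k-1}d_{k-1}+\alpha_kd_{k+1}$$
on $K$-periodic sequences. Its largest eigenvalue is
$$\Lambda(\alpha)=\max\Big\{2\sum_{k=1}^K\alpha_kd_kd_{k+1}\ :\ \sum_{k=1}^Kd_k^2=1,\ d_{K+1}=d_1\Big\}.$$

## 3 Convergence Analysis

### 3.1 Rank Identification

The first lemma is essentially the identification argument of [1], stated for all schemes.

**Lemma 3.1.** *If a run is bounded and $D^k\to0$, then its rank is eventually constant. Every cluster point has this rank and is critical.*

*Proof.* Choose $t_0>0$ with $s\lambda pt_0^{p-1}\ge\sup_k\sigma_1(Z^k)$. If $\sigma_i(X^k)+\epsilon_i^k\le t_0$, then $\sigma_i(X^{k+1})=0$. By (E1), this persists forever.

Let $r$ be the largest index such that $\sigma_r(X^k)>0$ infinitely often. If there is none, the run ends at the critical point $0$. Otherwise (E1) and (E3) give $\epsilon_i^k\to0$ for $i\le r$, while $\sigma_r(X^k)>t_0-\epsilon_r^k$ for all $k$. This proves the claims about rank.

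For large $k$, the thin SVD factors $U,V$ of $X^{k+1}$ inherited from $Z^k$ satisfy
$$\mathcal P_{X^{k+1}}(Z^k-X^{k+1})=s\lambda U\operatorname{Diag}(w_1^k,\dots,w_r^k)V^\top.$$
Moreover, $Z^k-X^{k+1}+s\nabla f(X^{k+1})\to0$, and $w_i^k-p\sigma_i(X^{k+1})^{p-1}\to0$ for $i\le r$. Passing to subsequential limits proves criticality. ∎

### 3.2 Global Convergence

Suppose $\Lambda(\alpha)\le1$. Taking a Perron vector on each irreducible block of $J$ gives a positive periodic sequence $v$ with $Jv\le v$. In any inner product,
$$2\langle D,D'\rangle=\frac{v_{k+1}}{v_k}\|D\|^2+\frac{v_k}{v_{k+1}}\|D'\|^2-v_kv_{k+1}\Big\|\frac{D'}{v_{k+1}}-\frac D{v_k}\Big\|^2. \tag{3}$$

**Lemma 3.2 (Sufficient decrease).** *Consider a Nesterov scheme with $\Lambda(\alpha)\le1$ and $\ell<1$, applied to a least-squares loss. Let $B=I-s\nabla^2f\succ0$ define the norm $\|\cdot\|_B$, and put*
$$F_k=f(X^k)+\lambda\sum_i(\sigma_i(X^k)+\epsilon_i^k)^p,\qquad H_k=sF_k+\frac{\alpha_kv_{k+1}}{2v_k}\|D^k\|_B^2.$$
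*Then the run is bounded, and for some $c>0$,*
$$\begin{aligned}H_k-H_{k+1}\ge{}&\frac12\Big(1-\frac{(Jv)_{k+1}}{v_{k+1}}\Big)\|D^{k+1}\|_B^2+\frac{\alpha_kv_kv_{k+1}}2\Big\|\frac{D^{k+1}}{v_{k+1}}-\frac{D^k}{v_k}\Big\|_B^2\\&+c\|\sigma(X^{k+1})-\sigma(X^k)\|^2.\end{aligned} \tag{4}$$

*Proof.* Comparing $X^{k+1}$ with $X^k$ in Lemma 1.2 gives
$$s\lambda\langle w^k,\sigma(X^{k+1})-\sigma(X^k)\rangle\le\langle Z^k-X^k,D^{k+1}\rangle-\tfrac12\|D^{k+1}\|^2.$$
Linearize the concave function $t\mapsto s\lambda\sum_i(t_i+\epsilon_i^k)^p$ at $\sigma(X^k)$. Let $\varrho_k\ge0$ be the excess of the linearization at $\sigma(X^{k+1})$.

Since $f$ is quadratic, $Z^k-X^k=\alpha_kBD^k-s\nabla f(X^k)$. Expanding $f$ exactly and using (E1), we obtain
$$s(F_{k+1}-F_k)\le\alpha_k\langle D^k,D^{k+1}\rangle_B-\tfrac12\|D^{k+1}\|_B^2-\varrho_k.$$
By (3), this is (4) with $\varrho_k$ as its last term. Hence $sF(X^k)\le H_0$, and the run is bounded. Finally, $t^p$ is strongly concave on bounded subintervals of $(0,\infty)$, which gives the required lower bound on $\varrho_k$. ∎

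**Theorem 3.3.** *If $\Lambda(\alpha)\le1$, then for every $\ell<1$ the Nesterov scheme is safe for least-squares losses and identifies the rank.*

*Proof.* The three terms in (4) are nonnegative and summable. In particular, $\|X^{k+1}\|-\|X^k\|\to0$. Let $k$ range over one residue class modulo $K$.

If $\alpha_{k-1}=\alpha_k=0$, then $(Jv)_k=0$, and the first term gives $D^k\to0$.

If $\alpha_k>0$, consider a cluster point $(X_-,X,X_+)$ of $(X^{k-1},X^k,X^{k+1})$. By the second term, $X$ is a convex combination of $X_-$ and $X_+$ with positive coefficients. The three matrices have equal norms, so they coincide. Thus both $D^k$ and $D^{k+1}$ tend to zero along this class.

These cases cover every increment, and Lemma 3.1 applies. ∎

## 4 Nonconvergence After Rank Identification

### 4.1 Reduction to Truncated SVD Iterations

Fix a scheme, a loss and $1\le r<m$. For any sequence with $X^{-1}=X^0$, define $Z^k$ by (2).

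**Definition 4.1 (Trap).** A *trap* in a subspace $\mathcal V$ is a bounded sequence of rank-$r$ matrices $\bar X^k\in\mathcal V$ with $\bar X^{k+1}=\mathcal H_r(\bar Z^k)$ and the following properties.

- (T1) $\inf_k[\sigma_r(\bar Z^k)-\sigma_{r+1}(\bar Z^k)]>0$.
- (T2) For each $\delta>0$ there is $\delta'>0$ such that the following holds for all $k$. If $X^0,\dots,X^k\in\mathcal V$ satisfy $\|X^0-\bar X^0\|\le\delta'$ and $\|X^{j+1}-\mathcal H_r(Z^j)\|\le\delta'$ for $j<k$, then $\|X^k-\bar X^k\|\le\delta$.
- (T3) $\liminf_k\|\mathcal P_{\bar X^k}\nabla f(\bar X^k)\|>0$.

**Lemma 4.2.** *Given a trap, there are $\tau,\lambda>0$ with the following property for the loss $\tau^2f(\cdot/\tau)$. Every run that starts near $\tau\bar X^0$ and stays in $\mathcal V$ is bounded, has rank $r$ for all $k\ge1$, and has no critical cluster point. This persists under small changes of $s$, and under changes of the loss that are $C^1$-small on a suitable bounded set.*

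*Proof.* Choose $c>0$ with $\sigma_r(\bar X^k)\ge2c$ for all $k$. By uniform continuity, we can choose $\delta\in(0,c)$ and $c',C_1>0$ such that:

- sequences within $\delta$ of the trap satisfy (T1) uniformly and have $\sigma_1(Z^k)<C_1$;
- for large $k$, every rank-$r$ matrix within $\delta$ of $\bar X^k$ satisfies $\|\mathcal P_X\nabla f(X)\|\ge c'$.

Take $\delta'$ from (T2). Choose first $\lambda$ and then $\varepsilon\in(0,\delta')$ so that
$$\lambda p\sqrt r\,c^{p-1}<\min\{c',\delta'/(2s)\},\qquad s\lambda p(2\varepsilon)^{p-1}>C_1. \tag{5}$$

Assume for now that $\max_i\epsilon_i^0\le\varepsilon$ and $\|X^0-\bar X^0\|\le\varepsilon$. Suppose inductively that the hypotheses of (T2) hold up to time $k$, and that $\sigma_{r+1}(X^k)\le\varepsilon$. The second inequality in (5) removes all singular values of $Z^k$ after the $r$th. The first gives $\|X^{k+1}-\mathcal H_r(Z^k)\|<\delta'/2$. By (T2), $X^{k+1}$ is within $\delta$ of $\bar X^{k+1}$, so its rank is exactly $r$. This completes the induction.

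Every cluster point $X$ therefore has rank $r$, with $\sigma_r(X)\ge c$ and $\|\mathcal P_X\nabla f(X)\|\ge c'$. By (5), it is not critical. A small change of $s$ or $f$ moves $\mathcal H_r(Z^k)$ by less than $\delta'/2$ and preserves the strict inequalities, so the argument survives.

For general $\epsilon^0$, take $\tau\ge\max_i\epsilon_i^0/\varepsilon$. Dividing $X^k$ and $\epsilon^k$ by $\tau$ turns a run for $(\tau^2f(\cdot/\tau),\tau^{2-p}\lambda)$ into one for $(f,\lambda)$, and preserves (E1) and (E2). ∎

### 4.2 The Exact Criterion

We now consider Nesterov schemes. Let $m\ge4$ be a multiple of $K$, read indices modulo $m$, and put $y^k=(1+\alpha_k)e_k-\alpha_ke_{k-1}$. A vector *peaks at $j$* if its $j$th entry is strictly the largest.

**Lemma 4.3 (Rank-one traps).** *Let $\psi:\mathbb R^m\to\mathbb R$ be smooth and convex with bounded Hessian. Suppose that:*

*(i) $\nabla\psi(y^k)$ peaks at $k+1$ for every $k$;*

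*(ii) for some $x^0\ne0$, $\nabla\psi(x^0)$ peaks at $1$ and $\nabla\psi((1+\alpha_1)e_1-\alpha_1x^0)$ peaks at $2$.*

*Then the Nesterov scheme with $\ell=1$ has a rank-one trap in $\mathbb R^{m\times m}$ for a strongly convex loss. The loss is quadratic if $\psi$ is.*

*Proof.* Put $\chi_k=\partial_{k+1}\psi(y^k)-\partial_{k+1}\psi(e_{k+1})$. Adding $\frac\delta2\|x\|^2$ to $\psi$ lowers every $\chi_k$ by $\delta$, and preserves (i) and (ii) for small $\delta>0$. We may thus assume that all $\chi_k\ne0$. For small $\eta>0$, let
$$f(X)=\tfrac12\|X-I\|^2-\eta\,\psi(\operatorname{diag}X),\qquad\bar X^0=x^0\mathbf 1^\top.$$
This loss is strongly convex with $L_f=1$, and
$$Z^k=I+\eta\operatorname{Diag}\nabla\psi(\operatorname{diag}Y^k).$$

Suppose $X^0$ is near $\bar X^0$, and $X^j$ is near $e_je_j^\top$ for $1\le j\le k$. For suitable neighborhoods independent of $\eta$, conditions (i) and (ii) give
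$$\mathcal H_1(Z^k)=\big(1+\eta\,\partial_{k+1}\psi(\operatorname{diag}Y^k)\big)e_{k+1}e_{k+1}^\top,$$
with a singular value gap uniform in $k$. Hence $\bar X^k=(1+O(\eta))e_ke_k^\top$ for $k\ge1$, and (T1) holds.

The displayed map is $O(\eta)$-Lipschitz in $(X^k,X^{k-1})$. The deviations $\Delta_k=\|X^k-\bar X^k\|$ therefore satisfy $\Delta_{k+1}\le\frac12\max\{\Delta_k,\Delta_{k-1}\}+\delta'$, which proves (T2).

For $k\ge2$, the $(k+1,k+1)$ entry of $\nabla f(\bar X^{k+1})$ is $\eta(\chi_k+O(\eta))$. This proves (T3). ∎

**Theorem 4.4 (Exact criterion).** *Let $\alpha_k\in[0,1)$ be periodic.*

*(i) The Nesterov scheme is safe for least-squares losses for every $\ell<1$ if and only if $\Lambda(\alpha)\le1$.*

*(ii) It is safe for convex losses for every $\ell<1$ if and only if $\alpha\equiv0$.*

*When the condition fails, there are a strongly convex loss in the class, a $\lambda>0$ and a nonempty open set of starting points with the following property. For all $\ell$ near $1$, every run from this set has rank one for $k\ge1$, is bounded, and has no critical cluster point. This persists under small perturbations of the loss.*

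*Proof.* Sufficiency in (i) is Theorem 3.3. If $\alpha\equiv0$, replace the exact expansion in Lemma 3.2 by the descent lemma. This gives $s(F_k-F_{k+1})\ge\frac{1-\ell}2\|D^{k+1}\|^2$, so Lemma 3.1 yields sufficiency in (ii). By Lemmas 4.2 and 4.3, it remains to construct $\psi$ in each case.

(i) Let $\Lambda(\alpha)>1$. Doubling the period if necessary, assume $K\ge2$.

*Step 1: increments.* Maximize $Q(d)=\sum_{k=1}^K(2\alpha_kd_kd_{k+1}-d_k^2)$ over $[0,1]^K$. The maximum is positive. Optimality in each coordinate gives
$$d_{k+1}=\min\{1,(Jd)_{k+1}\}\ge\alpha_kd_k.$$
After adding a small positive constant to all entries, we have
$$d_k>0,\qquad d_{k+1}>\alpha_kd_k,\qquad Q(d)>0.$$

*Step 2: motion on a line.* Define $t_k-t_{k-1}=d_k$ and $\hat t_k=t_k+\alpha_kd_k\in[t_k,t_{k+1})$. For $\vartheta\in[0,1]$, put $c_j=(1-\vartheta)\hat t_{j-1}+\vartheta\hat t_j$, and define offsets by
$$o_{j+1}-o_j=d_{j+1}\big(t_j+\tfrac12d_{j+1}-c_j\big).$$
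The sum of these differences over a period is positive at $\vartheta=0$. At $\vartheta=1$ it equals $-Q(d)/2<0$. Fix $\vartheta\in(0,1)$ for which it vanishes, so that $o$ is periodic.

The forward difference of $j\mapsto o_j-\frac12(\hat t_k-t_j)^2$ is $d_{j+1}(\hat t_k-c_j)$. It is positive for $j\le k$ and negative for $j>k$. The unique maximum is therefore at $k+1$.

*Step 3: closing the line.* Let $m$ be a large multiple of $K$. Wrap the line around a circle in $\mathbb R^2$ with center $0$ and circumference $t_m-t_0$. Let $\xi_j$ be the image of $t_j$, put $\hat\xi_k=(1+\alpha_k)\xi_k-\alpha_k\xi_{k-1}$, and consider
$$j\mapsto o_j-\tfrac12\|\hat\xi_k-\xi_j\|^2. \tag{6}$$
The offsets are bounded, and a chord has at least $2/\pi$ times the length of the shorter arc. So every maximizer lies within a cyclic distance of $k$ that is bounded independently of $m$. Within this distance, $\|\hat\xi_k-\xi_j\|\to|\hat t_k-t_j|$ uniformly as $m\to\infty$. For large $m$, the unique maximizer of (6) is thus $k+1$.

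*Step 4: the loss.* Put $G=(\langle\xi_i,\xi_j\rangle)_{ij}+\delta I$ and $\psi(x)=\langle o,x\rangle+\frac12x^\top Gx$. For $\delta=0$, the $j$th entry of $\nabla\psi(y^k)$ differs from (6) by a quantity independent of $j$. Hence Lemma 4.3(i) holds for small $\delta>0$.

Take $x^0=\Theta G^{-1}(e_1-e_2)$. The two gradients in Lemma 4.3(ii) are
$$o+\Theta(e_1-e_2)\quad\text{and}\quad o+(1+\alpha_1)Ge_1+\alpha_1\Theta(e_2-e_1).$$
For large $\Theta$ they peak at $1$ and $2$. If $\alpha_1=0$, the second does so because it equals $\nabla\psi(y^1)$.

(ii) Let $\alpha$ have mean $\alpha_*>0$. For small $\delta\in(0,1)$, define periodic offsets by $o_0=0$ and $o_k-o_{k-1}=\delta(\alpha_*-\alpha_k)$. Then $o_k+\alpha_k>o_{k-1}$.

Consider the affine functions $x_j+x_{j+1}+o_j$. At $y^k$, their linear parts equal $1+\alpha_k$ for $j=k$, equal $1$ for $j=k-1$, and are nonpositive otherwise. So the $k$th function is strictly the largest.

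Take $x^0=y^0$. At $(1+\alpha_1)e_1-\alpha_1x^0$, the linear parts equal $1+\alpha_1$ for $j=1$. They are at most $1$ for $j=0$, and at most $\alpha_0\alpha_1<1$ otherwise. So the first function is strictly the largest.

These strict inequalities survive when $x_{j+1}$ is replaced by $(1+\delta')x_{j+1}$, with $\delta'>0$ small. The gradient of the $j$th function then peaks at $j+1$. A sufficiently fine mollification of their maximum is the required $\psi$. ∎

For the unperturbed losses above, the traps are diagonal after the first iterate. The vector method of [6] is globally convergent for the same diagonal loss, penalty and schedule. The difference lies in the sorted assignment of the weights.

**Corollary 4.5.** *Call a periodic schedule admissible if its Nesterov scheme is safe for least-squares losses for every $\ell<1$.*

*(i) A constant schedule is admissible if and only if $\alpha\le1/2$. A schedule of period two is admissible if and only if $\alpha_0+\alpha_1\le1$.*

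*(ii) Let $\theta_{-1}=\theta_0=1$ and $\theta_{k+1}=\frac12(1+\sqrt{1+4\theta_k^2})$. The FISTA schedule [15] $\alpha_k=(\theta_{k-1}-1)/\theta_k$, restarted every $K$ iterations, is admissible if and only if $K\le7$.*

*(iii) Every admissible schedule has $\Gamma\le2\ell$, with equality exactly when $\alpha\equiv1/2$.*

*Proof.* (i) The values of $\Lambda$ are $2\alpha$ and $\alpha_0+\alpha_1$.

(ii) Here $\alpha_0=\alpha_1=0$, so $I-J$ is tridiagonal. To four decimals, $\alpha_2,\dots,\alpha_7$ are
$$0.2818,\quad0.4340,\quad0.5311,\quad0.5988,\quad0.6489,\quad0.6876.$$
The elimination pivots satisfy $\pi_1=1$ and $\pi_k=1-\alpha_k^2/\pi_{k-1}$. Thus $\pi_2,\dots,\pi_6$ are approximately $0.921$, $0.795$, $0.645$, $0.444$, $0.053$, and $\pi_7<0$. So $I-J\succeq0$ exactly when $\alpha_7$ is not used.

(iii) For the sequence $u$ of Definition 2.4, summation over a period gives
$$\sum u_{k+1}(u_{k+1}-\ell)=\sum\alpha_ku_ku_{k+1}\le\tfrac12\sum u_k^2.$$
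Hence $\Gamma^2\le K^{-1}\sum u_k^2\le2\ell\Gamma$. Equality means $u\equiv2\ell$, that is, $\alpha\equiv1/2$. ∎

### 4.3 Application to Matrix Completion

**Example 4.6.** Let $\alpha\in(1/2,1)$ be constant, and use the perturbation rule of [1] with equal initial entries. We show that, for $\ell$ near $1$, the Nesterov scheme fails when completing a multiple of the identity.

Regard complex $N\times N$ matrices as real $2N\times2N$ matrices, which doubles each singular value's multiplicity. Let $S$ be the cyclic shift, and let $\Omega$ omit the blocks in its support. Take $f(X)=\frac12\|P_\Omega(X-I)\|^2$, $\ell=1$ and $r=2$. Let $\mathcal V$ be the complex circulant matrices.

Put $\theta=2\pi/N$ and $\omega=e^{i\theta}$. The eigenprojections $\Pi_j=N^{-1}\sum_l\omega^{jl}S^l$ satisfy $S\Pi_j=\bar\omega^j\Pi_j$. Write the coefficient of $S$ in $Y^k$ as $\omega^{k+1}u_k/N$. Then $Z^k=I+\omega^{k+1}u_kS/N$, and
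$$\mathcal H_2(Z^k)=(1+u_k/N)\Pi_{k+1}\quad\text{if }u_k\neq0\text{ and }|\arg u_k|<\theta/2. \tag{7}$$

Let $\nu=1+\alpha-\alpha\bar\omega$, $u_0=(1+\alpha-\nu/2)/\alpha$ and $\bar X^0=\omega u_0\Pi_0$. While (7) applies,
$$u_1=\bar\omega\Big(\frac\nu2+\frac{(1+\alpha)u_0}N\Big),\qquad u_k=\bar\omega\Big(\nu+\frac{(1+\alpha)u_{k-1}-\alpha\bar\omega u_{k-2}}N\Big)\quad(k\ge2).$$
We have $\nu=1+i\alpha\theta+O(\theta^2)$ and $\arg u_0=-\alpha\theta/(1+2\alpha)+O(\theta^2)$. For large $N$, induction gives $1/3\le|u_k|\le3$ and $|\operatorname{Im}u_k|\le2\theta$. It also gives
$$\arg u_k=-(1-\alpha)\theta+O(\theta^2)\quad\text{uniformly in }k\ge1.$$
Since $1-\alpha<1/2$, formula (7) always applies and (T1) holds.

On $\mathcal V$, the map (7) is $O(N^{-1/2})$-Lipschitz, which gives (T2). The component of $\nabla f(\bar X^{k+1})$ along $\Pi_{k+1}$ is $(1-1/N)(1+u_k/N)-1$. Its imaginary part stays away from zero, which gives (T3).

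Finally, in the induction proving Lemma 4.2, the first two weights remain equal. Each $X^{k+1}$ is therefore a multiple of $\mathcal H_2(Z^k)$ and stays in $\mathcal V$. The run has no critical cluster point.

## 5 Limits of Acceleration for Arbitrary Step Sizes

Theorem 4.4 leaves open whether a shorter step or a second proximal term could buy much more momentum. We now exclude this for constant coefficients $a\in[0,1)$ and $b\ge0$. In the constructions we normalize $s=1$, so that $L_f=\ell$.

### 5.1 Stable Scalar Cycles

For the scalar loss $\frac h2x^2-qx$, formula (2) reads
$$z_n=Ax_n-Cx_{n-1}+q,\qquad C=a-bh,\qquad A=1+C-h.$$
A periodic sequence with both zero and nonzero terms is a *stable cycle* if $0<h<\ell$ and:

- (C1) $x_{n+1}=z_n$ when $x_{n+1}\ne0$, and $|z_n|<\min_{x_j\ne0}|x_j|$ when $x_{n+1}=0$;
- (C2) the homogeneous recursion, with the same terms reset to zero, is exponentially stable;
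- (C3) $hx_n\ne q$ for some $x_n\ne0$.

Let $g_0=0$, $g_1=1$ and $g_{n+1}=Ag_n-Cg_{n-1}$. Between two resets $N$ steps apart, the term preceding the reset is multiplied by $-Cg_{N-1}$. Thus (C2) says that the product of these factors over a period has modulus less than one. Condition (C3) holds whenever two nonzero terms differ.

**Lemma 5.1.** *A stable cycle exists in each of the following cases:*

*(i) $b\ge a$ and $\ell>(1+2a)/(1+2b)$;*

*(ii) $b<a$ and $\ell>(1+a)/(1+b)$;*

*(iii) for some integer $N\ge15$, $\ell>11/N^2$ and $a-11b/N^2\ge(1-1/N)^2$.*

*Proof.* (i) Repeat $(0,1)$, with $q=1+C$ and $h$ slightly above $(1+2a)/(1+2b)$. The discarded value $2+2a-(1+2b)h$ is slightly below $1$. The factor in (C2) is $-C$, and $C\in(-1/2,0]$ at the threshold. Condition (C3) excludes only one value of $h$.

(ii) Take $h=(1+a)/(1+b)$, so that $A=0$ and $0<C<1$. Repeat $(0,1,1+C,1)$, with $q=1+C$. The discarded value is $1-C^2$, and the factor in (C2) is $C^2$.

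(iii) For $0\le h\le11/N^2$, we have $\rho:=\sqrt C\in[1-1/N,1)$. Since $(1-1/N)^{2N+4}$ increases with $N$,
$$\rho^{2N+4}\ge(14/15)^{34}>0.095>19/N^2. \tag{8}$$

*Step 1: choosing $h$.* The ratio $A/(2\rho)$ exceeds $1$ at $h=0$. It is below $\cos(\pi/N)$ at $h=11/N^2$, because $2\rho-A=h-(1-\rho)^2\ge10/N^2$ there. So on some interval $[h_0,h_2]\subset(0,11/N^2)$ we have $A=2\rho\cos\theta$, where $\theta$ passes from $\pi/(2N)$ to $\pi/N$ and lies strictly between them in the interior. On this interval,
$$g_n=\rho^{n-1}\frac{\sin n\theta}{\sin\theta}.$$
By (8), $g_N(h_0)>1$, while $g_N(h_2)=0$. Let $h_1$ be the last point at which $g_N=1$.

Put $W=C^2g_{N-1}g_N$. At $h_1$ we have $\cos N\theta\le0$, so
$$W=\rho^3\cos\theta+\sqrt{\rho^{2N+4}-\rho^6\sin^2\theta}.$$
This exceeds $1$ by (8), since
$$1-2\rho^3\cos\theta+\rho^6\le9(1-\rho)^2+\theta^2<19/N^2.$$
As $W(h_2)=0$, there is a last point $\bar h\in(h_1,h_2)$ with $W=1$. At this point $0<g_N<1$, and $M:=Cg_{N-1}=1/(Cg_N)>1$.

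*Step 2: a neutral cycle.* For $h=\bar h$ and $q=0$, repeat
$$0,\ g_1,\dots,g_{N-1},\ 0,\ -Mg_1,\dots,-Mg_N.$$
The recursion closes because $CMg_N=1$. The sequence $g_1,\dots,g_N$ is positive and log-concave, so each nonzero block has its smallest modulus at an end. The end moduli are $1$, $M/C$, $M$ and $1/C$, all at least $1$.

The discarded values are $g_N$ and $-Mg_{N+1}$. The identity $g_N^2-g_{N-1}g_{N+1}=C^{N-1}$ gives
$$|Mg_{N+1}|=C|g_N^2-C^{N-1}|<1.$$
Thus (C1) holds.

*Step 3: stabilization.* Take $h$ slightly above $\bar h$. The product in (C2) is now $W\in(0,1)$. Put $r_n=g_1+\dots+g_n$. Starting from $x_{-1}=-1/C$ and $x_0=0$, with a reset at $N$, we find
$$-Cx_{2N}=W+qC(Cg_Nr_{N-1}-r_N).$$
The coefficient of $q$ is negative at $\bar h$. We can therefore choose $q$ to make the right side equal to $1$, which closes the cycle. Since $q\to0$ as $h\downarrow\bar h$, conditions (C1) and (C3) persist. ∎

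### 5.2 Starting from Rest

A cycle has nonzero velocity, whereas Algorithm 1 starts with $D^0=0$. We supply the missing impulse through auxiliary entries. Let $y_k(h)$ be the extrapolated points $Y^k$ for the loss $\frac h2x^2$, starting from rest at $1$ and without thresholding. For small $h>0$, this recursion is exponentially stable.

**Lemma 5.2.** *For every $\delta>0$, there are finitely many such stable values $h_j\in(0,\ell)$ and real numbers $c_j$ such that $\iota_k=\sum_jc_jy_k(h_j)$ satisfies $|\iota_0-1|\le\delta$ and $|\iota_k|\le\delta$ for all $k\ge1$.*

*Proof.* The generating function is
$$\mathcal Y_h(\zeta)=\sum_ky_k(h)\zeta^k=\frac{1-a\zeta}{\chi_h(\zeta)},\qquad\chi_h(\zeta)=(1-\zeta)(1-a\zeta)+h\zeta(1+b-b\zeta).$$
Fix a small $h>0$. Then $\mathcal Y_h$ has no zeros or poles in the closed unit disk. Put $\varphi=\zeta(1+b-b\zeta)/\chi_h$. Direct expansion gives
$$\chi_h(\zeta)\chi_h(\zeta')[\varphi(\zeta)-\varphi(\zeta')]=(\zeta-\zeta')\big[1-a\zeta\zeta'+b(1-\zeta)(1-\zeta')\big].$$

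We claim that the last bracket does not vanish for $|\zeta|,|\zeta'|\le1$. This is clear if either variable is $1$. Otherwise put $u=(1-a\zeta)/(1-\zeta)$, and define $u'$ likewise. Both have real part at least $(1+a)/2$. Vanishing would give $uu'=a-(1-a)b\le a$. But a real product of two such numbers is at least $(1+a)^2/4>a$.

Hence $\varphi$ is univalent on a slightly larger disk. By Runge's theorem on its simply connected image, $1/\mathcal Y_h$ is a uniform limit of polynomials in $\varphi$ on the unit disk. Also,
$$\partial_h^j\mathcal Y_h=(-1)^jj!\,\mathcal Y_h\varphi^j,$$
and each derivative is a uniform limit of finite differences in $h$. The constant $1$ is thus a uniform limit of finite combinations of the $\mathcal Y_{h_j}$. Apply Cauchy's coefficient estimate and take real parts. ∎

**Lemma 5.3.** *If a stable cycle exists, the scheme is not safe for strongly convex least-squares losses.*

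*Proof.* Let the cycle have period $P$. Put $\hat x^k=(x_{k+1},\dots,x_{k+P})$ and $\phi=C(\hat x^0-\hat x^{-1})$. Take $h_j,c_j$ from Lemma 5.2, with $\delta$ small. Write the diagonal of a square matrix as $(x,t)$, where $x\in\mathbb R^P$ and $t_j=R(\Theta+u_j)$. Define
$$f(X)=\frac h2\|x\|^2-q\langle\mathbf 1,x\rangle+\frac{R^2}2\sum_jh_ju_j^2-\langle\phi,x\rangle\langle c,u\rangle+\frac\ell2\sum_{i\ne j}X_{ij}^2.$$
The coupling between $x$ and $t$ is $O(1/R)$. For large $R$, the loss is therefore strongly convex with $L_f=\ell$.

Start from rest at the diagonal matrix with $x=\hat x^0$ and $u=\mathbf 1$. For now, obtain the next iterate from $Z^k$ by deleting exactly the entries at which $\hat x^{k+1}$ vanishes. In the variables $(x,u)$, this is a periodic affine system. It is independent of $\Theta$, and $R$ enters only through a term of order $R^{-2}$ by which $x$ acts on $u$.

Without that term, the system is block triangular, and it is exponentially stable by (C2). The $x$-block receives the input $\iota_k\phi$. The ideal input $(\phi,0,0,\dots)$ would supply the missing initial momentum and reproduce $\hat x^k$ exactly. By stability, the actual $x$-entries of $X^k$ and $Z^k$ differ from those of the cycle by $O(\delta)$, uniformly in $k$.

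Exponential stability survives for large finite $R$, and the solution depends continuously on $R^{-2}$, uniformly in $k$. Fix $\Theta$ so that all $t_j^k\ge R$. By (C1), the deleted entries are then the smallest in modulus, with a uniform gap. Their number is constant, so the prescribed deletion is $\mathcal H_r$ for a fixed $r$.

This proves (T1), and exponential stability gives (T2) in the space of diagonal matrices. Moreover,
$$\partial f/\partial x_i=hx_i-q-\phi_i\langle c,u\rangle,$$
and $\limsup_k\|u^k\|\to0$ as $R\to\infty$. So (C3) gives (T3). A run that uses diagonal SVDs stays diagonal, and Lemma 4.2 applies. ∎

### 5.3 Gain and Iteration Bounds

**Theorem 5.4.** *Every constant-coefficient scheme that is safe for least-squares losses has $\Gamma\le17$.*

*Proof.* Lemmas 5.1(i)–(ii) and 5.3 imply
$$\ell\le\frac2{1+b}\ \text{ if }b\le1,\qquad\ell\le\frac3{1+2b}\ \text{ if }b\ge1. \tag{9}$$
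Put $\gamma=1-a$, and suppose that $\ell>17\gamma$. The last condition in Lemma 5.1(iii) reads
$$\gamma\le\Phi(N):=\frac2N-\frac{1+11b}{N^2}.$$
It holds for some $N\ge15$. Indeed, if $b\le1$, then
$$\Phi(15)=\frac{29-11b}{225}\ge\frac{29}{225(1+b)}>\frac2{17(1+b)}>\gamma.$$
If $b\ge1$ and $N=\lceil11b+4\rceil$, then
$$\Phi(N)\ge\frac1N>\frac1{11b+5}>\frac3{17(1+2b)}>\gamma.$$

Take the largest such $N$. Since $\Phi$ increases on $(0,1+11b]$, we have $N+1>1+11b$. Hence $\gamma>\Phi(N+1)>1/(N+1)$, and so $\ell>17/(N+1)>11/N^2$. Lemmas 5.1(iii) and 5.3 now contradict safety. ∎

**Corollary 5.5 (No acceleration).** *Let $\kappa\ge100$. Take either an admissible periodic Nesterov scheme with $\ell<1$, or a constant-coefficient scheme that is safe for least-squares losses. The scheme may depend on $\kappa$. On $\mathbb R^{1\times2}$, let*
$$f(X)=\frac1{2\kappa}(X_{11}-M)^2+\frac12X_{12}^2,\qquad M>0,\quad M^{2-p}\ge\lambda p\kappa.$$
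*Every critical point has $X_{11}<M$. However, the run from $(2M,0)$ satisfies $X_{11}^k>3M/2$ for all $k\le\kappa/100$.*

*Proof.* The first claim follows from Definition 1.1. The iterates have the form $(x_j,0)$. Suppose that $|x_j-2M|<M/2$ for $j<k$. Before clipping at zero, their increments satisfy
$$d_{j+1}=C_jd_j-\phi_j,\qquad C_j=a_j-b_j\ell/\kappa,\qquad0\le\phi_j\le\bar\phi:=\frac{5\ell M}{2\kappa}.$$

In the Nesterov case, $0\le C_j\le\alpha_j$. Multiply by $d_{j+1}$, sum, and use (3) with $Jv\le v$. This gives $\frac12\sum_{j\le k}d_j^2\le\bar\phi\sum_{j\le k}|d_j|$. By Cauchy–Schwarz, $\sum_{j\le k}|d_j|\le2k\bar\phi$.

In the constant case, (9) gives $\ell\le2$ and $|C_j|\le\max\{a,3/(2\kappa)\}$. Theorem 5.4 then gives $\ell/(1-|C_j|)\le17$.

In both cases,
$$|x_k-2M|\le\frac{85kM}{2\kappa}<\frac M2.$$
No clipping occurs, and the induction is complete. ∎

## 6 Conclusion

The second proximal term of EIRNRI cannot simply be removed. Without it, no nonzero periodic momentum is safe for all convex losses and all steps below $1/L_f$. For least-squares losses, it can be removed exactly when $\Lambda(\alpha)\le1$. The best such schedule is $\alpha\equiv1/2$, whose gain is more than twice that of EIRNRI at the same $\beta$. No choice of constant coefficients improves the gain by more than an absolute factor.

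Some quantitative questions remain open. The supremum of the safe constant-coefficient gains for least-squares losses lies in $[2,17]$, and we have not determined it. We also do not know the exact momentum threshold at a fixed step below $1/L_f$. Our bounds do not cover longer memory, varying coefficients outside Theorem 4.4, or methods such as [11] that adapt the momentum to the iterates.

## References

[1] H. Wang, Y. Wang and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, 2024.

[2] C. Lu, J. Tang, S. Yan and Z. Lin. Generalized nonconvex nonsmooth low-rank minimization. *CVPR*, 2014.

[3] Z. Lu and Y. Zhang. Schatten-$p$ quasi-norm regularized matrix optimization via iterative reweighted singular value minimization. arXiv:1401.0869, 2014.

[4] T. Sun, H. Jiang and L. Cheng. Convergence of proximal iteratively reweighted nuclear norm algorithm for image processing. *IEEE Trans. Image Process.* 26, 2017.

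[5] D. N. Phan and T. N. Nguyen. An accelerated IRNN-iteratively reweighted nuclear norm algorithm for nonconvex nonsmooth low-rank minimization problems. *J. Comput. Appl. Math.* 396, 2021.

[6] H. Wang, H. Zeng and J. Wang. An extrapolated iteratively reweighted $\ell_1$ method with complexity analysis. *Comput. Optim. Appl.* 83, 2022. arXiv:2101.03763.

[7] P. Yu and T. K. Pong. Iteratively reweighted $\ell_1$ algorithms with extrapolation. *Comput. Optim. Appl.* 73, 2019.

[8] J. Liang, J. Fadili and G. Peyré. A multi-step inertial forward–backward splitting method for non-convex optimization. *NIPS*, 2016. arXiv:1606.02118.

[9] R. I. Boţ, E. R. Csetnek and S. C. László. An inertial forward–backward algorithm for the minimization of the sum of two nonconvex functions. *EURO J. Comput. Optim.* 4, 2016.

[10] P. Ochs. Local convergence of the heavy-ball method and iPiano for non-convex optimization. *J. Optim. Theory Appl.* 177, 2018. arXiv:1606.09070.

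[11] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *NIPS*, 2015.

[12] F. Iutzeler and J. Malick. On the proximal gradient algorithm with alternated inertia. *J. Optim. Theory Appl.* 176, 2018. arXiv:1801.05589.

[13] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[14] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[15] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[16] P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.

[17] H. S. Wall. *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.
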